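# On Infinite-Horizon Optimal Control without a Stabilizable Linearization – Dissipativity, Stability and Second-Order Transversality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faulwasser and Kellett related strict dissipativity of an infinite-horizon Optimal Control Problem (OCP) to stability of its optimal solutions and to convergence of the adjoint towards the steady-state multiplier. Their theorems require a stabilizable linearization and a unique multiplier. This paper dispenses with both, for $C^2$ problems with regular mixed constraints and bounded optimal solutions. We assume instead that the dynamics pass a second-order Hautus test or that the value function is Lipschitz near the steady state. Strict dissipativity then yields bounded normal adjoints. Up to undamped uncontrollable oscillations, they converge to the set of multipliers that satisfy the Weierstrass condition and a frequency-domain inequality. Suppose further that every uncontrollable eigenvalue is stable or zero, and that the steady state is the only critical point of the Hamiltonian at level zero. On invariant sets with bounded value, strict dissipativity with value plus storage continuous at the steady state is then equivalent to primal stability and to dual stability. For the Brockett integrator the limit set cannot be reduced, and an example shows that the adjoint need not converge to a point.

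## 1 Introduction

The Pontryagin Maximum Principle (PMP) and the theory of dissipative systems describe optimality from two sides. The former attaches an adjoint to a single trajectory, while the latter attaches a storage function to the whole problem. For linear-quadratic problems, Willems (1971) showed that a frequency-domain inequality governs the infinite-horizon theory. For nonlinear problems the infinite-horizon PMP lacks a boundary condition: by the examples of Halkin (1974), the adjoint need not vanish at infinity and the cost multiplier may be zero.

Faulwasser and Kellett (2021), cited below as [FK], proposed that under strict dissipativity the missing condition is convergence of the adjoint to the multiplier of the optimal steady state. Their Theorem 9 asserts this for a stabilizable linearization and a unique multiplier. Their main result, Theorem 13, asserts the equivalence of strict dissipativity, exponential stability and exponential convergence of the adjoint. It assumes in addition controllability, $C^2$ value and storage functions, and exponentially convergent inputs. They regard any relaxation of stabilizability as too difficult. The later results known to us that identify the limit of the adjoint keep a hypothesis of this type.

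Stabilizability of the linearization fails for every underactuated driftless system at rest. The steady-state multipliers then form an affine space of positive dimension, so it is not even clear what the limit of the adjoint should be. We show that it is constrained by second-order information. Let $\Lambda_+$ be the convex set of multipliers that satisfy the Weierstrass condition and Willems' frequency-domain inequality. For regular constraints and bounded optimal solutions we prove the following.

- **Transversality (Theorem 7).** Let the dynamics be second-order stabilizable, or let the value function be Lipschitz near the steady state. Then strict dissipativity gives bounded normal adjoints that converge to $\Lambda_+$, modulo undamped uncontrollable oscillations. Constraints may be active at the steady state.
- **Attainment (Theorem 8).** At an interior steady state, every multiplier satisfying the strict forms of these inequalities is the limit of an optimal adjoint. This requires bounded inputs, a nonzero input matrix, and strict dissipativity along all admissible trajectories with a storage function continuous at the steady state.
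- **Equivalence (Theorem 9).** In the setting of Theorem 7, the equivalence of [FK] extends to systems with an uncontrollable zero eigenvalue. It holds in an asymptotic and in an exponential form, without differentiability of value or storage functions and without assuming convergence of the inputs. The implication from dual to primal stability needs a nondegeneracy condition.

Theorem 9 is formulated somewhat differently from its counterpart in [FK]. Some change is unavoidable, since Examples 3 and 6 show that the two cited theorems need amendments.

Section 2 introduces the problem and the set $\Lambda_+$. Section 3 treats primal stability, the construction of adjoints, transversality and equivalence, in this order. The detailed comparison with earlier work is in Section 4, and Section 5 concludes.

## 2 Problem statement

We consider the OCP
$$
V_\infty(x_0)=\inf_{u\in L^\infty([0,\infty),\mathbb R^m)} J(z),\qquad J(z)=\limsup_{T\to\infty}\int_0^T\ell(z(t))\,dt,
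$$
$$
\text{subject to}\quad \dot x=f(x,u),\quad x(0)=x_0\in\mathbb R^n,\quad g(x,u)\le0, \tag{1}
$$
where $z=(x,u)$ and $f,\ell,g$ are $C^2$. Put $\mathbb Z=\{z:g(z)\le0\}$ and $\mathbb U(x)=\{u:(x,u)\in\mathbb Z\}$. An admissible pair $z^\star$ is *optimal* if $J(z^\star)=V_\infty(x^\star(0))\in\mathbb R$. Optimal pairs need not be unique, and their tails are again optimal.

We fix a steady state $\bar z\in\mathbb Z$ and normalize $\bar z=0$, $f(0)=0$, $\ell(0)=0$. It is called *interior* if $g(0)<0$. The letter $C$ denotes varying constants.

**Assumption 1 (Boundedness and regular constraints).** A compact set $\mathbb K\subseteq\mathbb Z$ contains $0$ and the values of the optimal pairs under consideration. If $x$ lies in the projection of $\mathbb K$ and $u\in\mathbb U(x)$, the gradients $\nabla_ug_i(x,u)$ of the active constraints are linearly independent.

A rank condition of this kind is also a standing hypothesis of [FK]. It excludes active pure state constraints. For an optimal pair set
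$$
\varrho(t)=\sup_{s\ge t}\int_s^{s+1}|z^\star(\tau)|\,d\tau .
$$
Since $|f(z)|\le C|z|$ on $\mathbb K$, we have $|x^\star(t)|\le C\varrho(t)$.

### 2.1 Necessary conditions of optimality

Let $H(\lambda_0,\lambda,z)=\lambda_0\ell(z)+\lambda^\top f(z)$. An *adjoint* of $z^\star$ is a nonzero pair $(\lambda_0,\lambda(\cdot))$, with $\lambda_0\ge0$ and $\lambda$ locally absolutely continuous, such that for some measurable $\mu\ge0$ and almost all $t$
$$
\begin{gathered}
\dot\lambda=-H_x-g_x^\top\mu,\qquad 0=H_u+g_u^\top\mu,\qquad \mu^\top g=0,\\
0=H(\lambda_0,\lambda,z^\star)=\min_{u\in\mathbb U(x^\star)}H(\lambda_0,\lambda,x^\star,u).
\end{gathered}\tag{2}
$$
It is *normal* if $\lambda_0=1$. Assumption 1 gives $|\mu|\le C(\lambda_0+|\lambda|)$. Existence and normality of adjoints will be proved, not assumed.

We handle the constraints by *charts*. Let $\hat z$ be a point as in Assumption 1, with active set $I$. Choose a matrix $R$ such that $\Gamma(x,u)=(g_I(x,u),R(u-\hat u))\in\mathbb R^m$ has an invertible $u$-derivative at $\hat z$. Near $\hat z$, the equation $\Gamma(x,u)=c$ has a $C^2$ solution $u=\psi(x,c)$, and $\psi(x,c)\in\mathbb U(x)$ if and only if $c_I\le0$.

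### 2.2 Steady-state multipliers and second-order stabilizability

Fix a chart at $0$, and let $\hat f(x,v)$ and $\hat\ell(x,v)$ result from substituting $u=\psi(x,(0,v))$ in $f$ and $\ell$. At an interior steady state we take $\hat f=f$ and $\hat\ell=\ell$. With all derivatives taken at $0$, put
$$
A=\hat f_x,\quad B=\hat f_v,\quad a=\nabla_x\hat\ell,\quad b=\nabla_v\hat\ell,\quad Q(\lambda_0,\lambda)=\nabla^2(\lambda_0\hat\ell+\lambda^\top\hat f).
$$
Let $N$ be the largest $A^\top$-invariant subspace of $\ker B^\top$. The eigenvalues of $A^\top|_N$ are the *uncontrollable eigenvalues*. Let $N_{\rm osc}$ be spanned by the real and imaginary parts of the eigenvectors of $A^\top|_N$ with nonzero imaginary eigenvalues. For $\sigma\in\mathbb C$ and $\omega\in\mathbb R$ define
$$
P(s)=\begin{bmatrix}\operatorname{adj}(sI-A)B\\ \det(sI-A)I\end{bmatrix},\qquad
\Phi_\sigma(\lambda_0,\lambda;\omega)=P(\tfrac\sigma2-i\omega)^\top Q(\lambda_0,\lambda)P(\tfrac\sigma2+i\omega).
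$$
Up to a nonnegative scalar factor, $\Phi_0$ is the Popov function of the second variation. The limit set in our results is
$$
\Lambda_+=\left\{\lambda\in\mathbb R^n:\
\begin{aligned}
&A^\top\lambda+a=0,\\
&H(1,\lambda,0,u)\ge0\quad\forall u\in\mathbb U(0),\\
&\Phi_0(1,\lambda;\omega)\succeq0\quad\forall\omega\in\mathbb R
\end{aligned}\right\}. \tag{3}
$$
This set is closed and convex. The second condition implies $B^\top\lambda+b=0$, and the elements of $\Lambda_+$ are KKT multipliers at $0$ of the steady-state problem $\min\{\ell:f=0,\ g\le0\}$.

**Definition 1 (Second-order stabilizability).** The dynamics are *second-order stabilizable* if the following holds whenever $A^\top\nu=\sigma\nu$, $B^\top\nu=0$, $\nu\ne0$ and $\operatorname{Re}\sigma\ge0$.

- If $\sigma$ and $\nu$ are real, then $\nu^\top f(0,u)<0$ for some $u\in\mathbb U(0)$, or $\Phi_\sigma(0,\nu;\omega)\not\succeq0$ for some $\omega$.
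- If $\sigma$ is not real, then $\nu^\top f(0,u)\ne0$ for some $u\in\mathbb U(0)$, or $\Phi_\sigma(0,\nu;\omega)\ne0$ for some $\omega$.

If $(A,B)$ is stabilizable, there is nothing to check.

**Assumption 2 (Second-order stabilizability or Lipschitz value).** The dynamics are second-order stabilizable, or $V_\infty$ is finite and Lipschitz near $0$.

**Example 1 (Driftless systems).** Let $f=\sum_ju_jf_j(x)$ and let $0$ be interior. Then $A=0$, and $\Phi_0(0,\nu;\omega)$ has the entries $i\omega^{2n-1}\nu^\top[f_j,f_k](0)$, which are odd in $\omega$. Hence the dynamics are second-order stabilizable if the $f_j$ and their first brackets span $\mathbb R^n$ at $0$.

In particular, this covers the Brockett integrator
$$
\dot x=(u_1,\ u_2,\ x_1u_2-x_2u_1),\qquad |u_j|\le1,\qquad \ell=|z|^2+|x|^4 .
$$
Every $\lambda=(0,0,p)$ is a steady-state multiplier. The eigenvalues of $\Phi_0(1,\lambda;\omega)$ are $2\omega^4(1+\omega^2\pm p\omega)$, so $\Lambda_+=\{(0,0,p):|p|\le2\}$.

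### 2.3 Dissipativity of OCPs

**Definition 2 (Strict dissipativity).** The OCP is *strictly dissipative on* $\mathbb X_0\subseteq\mathbb R^n$ if there are $S:\mathbb R^n\to[0,\infty)$ and $\alpha\in\mathcal K_\infty$ such that every optimal pair starting in $\mathbb X_0$ satisfies
$$
S(x^\star(T))-S(x^\star(0))\le\int_0^T\big(\ell(z^\star)-\alpha(|z^\star|)\big)\,dt\qquad\forall T\ge0. \tag{sDI}
$$

In this case $\int_0^\infty\alpha(|z^\star|)\,dt\le S(x_0)+V_\infty(x_0)$. Let $r_{\mathbb K}=\max_{\mathbb K}|z|$. For every $\varepsilon>0$ we have $\varrho(t)\le\varepsilon+r_{\mathbb K}\alpha(\varepsilon)^{-1}\int_t^\infty\alpha(|z^\star|)\,ds$. Thus, under Assumption 1,
$$
\text{(sDI)}\ \Longrightarrow\ \varrho(t)\to0. \tag{4}
$$

## 3 Results

We begin with the primal variables and then turn to the adjoints, where the main work lies.

### 3.1 Primal stability and converse dissipativity

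**Assumption 3 (Initial conditions).** The set $\mathbb X_0$ contains $0$, and $V_\infty$ is bounded on it. Each $x_0\in\mathbb X_0$ admits an optimal pair, and all optimal state trajectories from $\mathbb X_0$ remain in $\mathbb X_0$.

The set $\mathbb X_0$ need not be a neighborhood of $0$. Since inputs are only measurable, we measure the tail of a function $e\ge0$ by
$$
[e]_t=\inf\big\{\varepsilon>0:\operatorname{meas}\{s\ge t:e(s)>\varepsilon\}\le\varepsilon\big\}.
$$
Put $e_p=|z^\star|$ and, as in [FK], $W=V_\infty+S-S(0)$. For $1\le q<\infty$ consider the following statements, in which the estimates are uniform over all optimal pairs from $\mathbb X_0$.

- **(i)** The OCP is strictly dissipative on $\mathbb X_0$, with $|W(x)|\le\bar\alpha(|x|)$ on $\mathbb X_0$ for some $\bar\alpha\in\mathcal K_\infty$.
- **(ii)** $[e_p]_t\le\beta(|x_0|,t)$ for some $\beta\in\mathcal{KL}$.
- **(i$_q$)** Statement (i) holds with $\alpha(s)=cs^q$ and $\bar\alpha(s)=Cs^q$.
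- **(ii$_q$)** $\|e_p\|_{L^q(t,\infty)}\le C|x_0|e^{-\rho t}$ for some $\rho>0$.

Note that
$$
\varrho(t)\le(1+r_{\mathbb K})[e_p]_t,\qquad \varrho(t)\le\|e_p\|_{L^q(t,\infty)}. \tag{5}
$$
Hence (ii) and (ii$_q$) contain the usual pointwise asymptotic and exponential stability estimates for the state.

**Proposition 1 ((sDI) ⇔ primal stability).** *Under Assumptions 1 and 3, (i) ⇔ (ii) and (i$_q$) ⇔ (ii$_q$).*

*Proof.* Assume (i). Bellman's principle and (sDI) give $\int_t^T\alpha(e_p)\le W(x^\star(t))-W(x^\star(T))$, and $W(x^\star(T))\to0$ by (4). Thus $E(t)=\int_t^\infty\alpha(e_p)$ satisfies
$$
E(t)\le\bar\alpha(|x^\star(t)|),\qquad \dot E\le-\alpha(\bar\alpha^{-1}(E)).
$$
Under (i$_q$) this gives (ii$_q$). In general $E$ is nonincreasing, so both $E(t)$ and $t\,\alpha(\bar\alpha^{-1}(E(t)))$ are at most $\bar\alpha(|x_0|)$. This is a $\mathcal{KL}$ bound on $E$. Since $\varepsilon\alpha(\varepsilon)\le E(t)$ for every $\varepsilon<[e_p]_t$, statement (ii) follows.

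Assume (ii), and let $\mathfrak m(\varepsilon)$ be the supremum of $\operatorname{meas}\{e_p>\varepsilon\}$ over all optimal pairs from $\mathbb X_0$. This function is finite and nonincreasing, and it vanishes for $\varepsilon\ge r_{\mathbb K}$. Hence $\alpha(s)=\int_0^s(1+\mathfrak m(\varepsilon))^{-1}d\varepsilon$ is of class $\mathcal K_\infty$, and
$$
\int_0^\infty\alpha(e_p)\,dt=\int_0^{r_{\mathbb K}}\frac{\operatorname{meas}\{e_p>\varepsilon\}}{1+\mathfrak m(\varepsilon)}\,d\varepsilon\le(1+r_{\mathbb K})[e_p]_0 .
$$
Under (ii$_q$) take $\alpha(s)=s^q$ instead. Let $W^a(x)$ be the supremum of $\int_0^\infty\alpha(e_p)$ over the optimal pairs from $x$. It obeys the bound required of $W$.

An initial piece of an optimal pair, followed by any optimal pair from its endpoint, is optimal. Therefore $W^a(x_0)\ge\int_0^T\alpha(e_p)+W^a(x^\star(T))$. Consequently $S=W^a-V_\infty+\sup_{\mathbb X_0}V_\infty$, extended by zero outside $\mathbb X_0$, satisfies (sDI). Finally, the only optimal pair from $0$ is $z^\star=0$. So $W^a(0)=V_\infty(0)=0$ and $W=W^a$. ∎

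### 3.2 Adjoints of finite index

Not every solution of (2) behaves well at infinity. We construct one with small growth whose second variation has at most $n$ negative directions on the whole half-line. The starting point is a known index bound (Agrachev and Gamkrelidze, 1985; Arutyunov, 2000), proved here by Arutyunov's penalty argument.

**Lemma 2 (Index bound).** *Let $j(w)\in\mathbb R$ and $G(w)\in\mathbb R^n$ be $C^2$, and let $\phi(\eta)\in\mathbb R$ and $h(\eta)\in\mathbb R^n$ be $C^1$, near the origins of finite-dimensional spaces. Suppose that $(0,0)$ locally minimizes $j(w)+\phi(\eta)$ subject to $G(w)=h(\eta)$. Then there is $(\lambda_0,p)\ne0$ with $\lambda_0\ge0$ such that $\mathcal L=\lambda_0j+p^\top G$ satisfies*
$$
\mathcal L'(0)=0,\qquad\lambda_0\phi'(0)=p^\top h'(0),
$$
*and $\mathcal L''(0)$ has at most $n$ negative eigenvalues.*

*Proof.* Let $(w_k,\eta_k)$ minimize $j+\phi+\frac k2|G-h|^2+|w|^4+|\eta|^4$ on a small closed ball. Every accumulation point is feasible and satisfies $j+\phi+|w|^4+|\eta|^4\le j(0)+\phi(0)$. Hence $(w_k,\eta_k)\to0$. With $p_k=k(G(w_k)-h(\eta_k))$, minimality at these interior points gives
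$$
j'+p_k^\top G'=o(1),\qquad \phi'-p_k^\top h'=o(1),\qquad j''+p_k^\top G''+o(1)\succeq-kG'^\top G' .
$$
The last matrix has rank at most $n$. Divide by $|(1,p_k)|$ and pass to a subsequence. ∎

Next we introduce coordinates around an optimal pair. Cover $\mathbb K$ by finitely many open sets $O_0\ni0,O_1,\dots$, each relatively compact in the domain of a chart. The chart for $O_0$ is the one fixed in Section 2.2. For $z=(x,u)\in\mathbb K$, let $k$ be the least index with $z\in O_k$ and set
$$
\upsilon(z;\xi,v)=\begin{cases}\psi_0(x+\xi,\Gamma_0(z)+(0,v)),&k=0,\\ \psi_k(x+\xi,\Gamma_k(z)),&k>0.\end{cases}
$$
Then $\upsilon(z;0,0)=u$. For $(\xi,v)$ in a ball independent of $z$, we have $\upsilon\in\mathbb U(x+\xi)$, and the constraints active at $z$ stay active.

Let $F_t(\xi,v)$ and $L_t(\xi,v)$ be the values of $f$ and $\ell$ at $(x^\star(t)+\xi,\upsilon(z^\star(t);\xi,v))$. Their derivatives up to order two are bounded and continuous, uniformly in $t$. Define $A_t,B_t,a_t,b_t,Q_t$ from $F_t,L_t$ in the same way as $A,B,a,b,Q$ were defined from $\hat f,\hat\ell$. These are bounded Borel functions of $z^\star(t)$, continuous at $0$ with the values $A,B,a,b,Q$ there. Moreover,
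$$
|A_t-A|+|B_t-B|+|a_t-a|+|b_t-b|\le C|z^\star(t)|. \tag{6}
$$
A *variation* is a bounded, compactly supported $\zeta=(\xi,v)$ with $\dot\xi=A_t\xi+B_tv$ and $\xi(0)=0$.

Fix $\gamma>0$ such that no uncontrollable eigenvalue has real part in $[-\gamma,0)$. Fix $K$ such that the remaining eigenvalues of $A_K=A+BK$ have real part less than $-\gamma$.

**Proposition 3 (PMP with growth and index bounds).** *Let Assumption 1 hold, and let $z^\star$ be optimal with $\varrho(t)\to0$. Then $z^\star$ has an adjoint with the following properties.*

*(a) Almost everywhere, $\dot\lambda=-A_t^\top\lambda-\lambda_0a_t$ and $B_t^\top\lambda+\lambda_0b_t=0$. For all $t$ and all $u\in\mathbb U(x^\star(t))$, $H(\lambda_0,\lambda(t),x^\star(t),u)\ge0$.*

*(b) The function $e^{-\gamma t}\lambda(t)$ is bounded.*

*(c) The form $\int_0^\infty\zeta^\top Q_t(\lambda_0,\lambda(t))\zeta\,dt$ is not negative definite on any $(n+1)$-dimensional space of variations.*

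*(d) If $V_\infty$ is $M$-Lipschitz on a given open ball around $0$, then $|\lambda(t)|\le M\lambda_0$ whenever $x^\star(t)$ lies in that ball.*

*Proof.* Write $\tilde A_t=A_t+B_tK$ and $\tilde a_t=a_t+K^\top b_t$.

*Step 1: admissible tails.* Let $\Pi$ be the spectral projection of $A_K$ for the eigenvalues with real part less than $-\gamma$. Put $\mathcal G(t)=e^{A_Kt}\Pi$ for $t\ge0$ and $\mathcal G(t)=-e^{A_Kt}(I-\Pi)$ for $t<0$. Then $|\mathcal G(t)|\le Ce^{-\gamma t-\varepsilon|t|}$ for some $\varepsilon>0$.

Let $X$ be the space of continuous functions on $[T,\infty)$ with finite norm $\|\xi\|_\gamma=\sup_te^{\gamma(t-T)}|\xi(t)|$. For $\eta\in\operatorname{im}\Pi$ and measurable $r$ with $\|r\|_\gamma<\infty$, the only solution in $X$ of $\dot\xi=A_K\xi+r$, $\Pi\xi(T)=\eta$ is
$$
\xi(t)=e^{A_K(t-T)}\eta+\int_T^\infty\mathcal G(t-s)r(s)\,ds .
$$
Substitute $r(s)=F_s(\xi,K\xi)-F_s(0,0)-A_K\xi$. This gives a $C^1$ fixed-point equation near $0\in X$. By (6), the $\xi$-derivative of its right-hand side at $0$ has norm at most $C\varrho(T)$, which is below $1/2$ for large $T$.

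The implicit function theorem yields solutions $\xi_\eta\in X$ that are $C^1$ in $\eta$, with $\xi_0=0$. The trajectories $x^\star+\xi_\eta$ are admissible on $[T,\infty)$, and the functions
$$
h(\eta)=\xi_\eta(T),\qquad\phi(\eta)=\int_T^\infty\big(L_t(\xi_\eta,K\xi_\eta)-L_t(0,0)\big)\,dt
$$
are $C^1$. By the same contraction estimate, the linear problem
$$
\dot\xi=\tilde A_t\xi+r,\qquad\Pi\xi(T)=\eta \tag{7}
$$
has exactly one solution in $X$, and $\|\xi\|_\gamma\le C(|\eta|+\|r\|_\gamma)$. For $r=0$ this solution satisfies $\xi(T)=h'(0)\eta$ and $\int_T^\infty\tilde a_t^\top\xi\,dt=\phi'(0)\eta$.

*Step 2: finitely many perturbations.* Take finitely many perturbations of the following three kinds, each with its own scalar parameter $w_i$:

- bounded, compactly supported inputs $v_i$;
- bounded, compactly supported scalar functions $\theta_i$;
- *insertions* $(t_i,f_i,\ell_i)$, where $t_i>0$, $f_i=f(\cdot,k_i(\cdot))$, $\ell_i=\ell(\cdot,k_i(\cdot))$, and $k_i(x)\in\mathbb U(x)$ is a $C^2$ feedback near $x^\star(t_i)$.

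Choose $T$ as in Step 1 and beyond all supports and insertion times. On $[0,T]$ solve
$$
\dot x=\Big(1+\sum w_i\theta_i\Big)F_t\Big(x-x^\star,\ K(x-x^\star)+\sum w_iv_i\Big),\qquad x(0)=x_0,
$$
with the corresponding running cost $(1+\sum w_i\theta_i)L_t$. At each $t_i$, stop the clock and follow the flow of $f_i$ for the duration $w_i^2$, at running cost $\ell_i$. Let $j(w)$ be the accumulated cost and $G(w)=x(T)-x^\star(T)$. Both are $C^2$ near $0$.

If $G(w)=h(\eta)$, we append the tail $x^\star+\xi_\eta$ and reparametrize time. Since the problem is autonomous, the result is an admissible pair with cost $J(z^\star)+j(w)-j(0)+\phi(\eta)$. Hence Lemma 2 applies and gives $(\lambda_0,p)$. Define $\lambda$ on $[0,\infty)$ by $\lambda(T)=p$ and
$$
\dot\lambda=-\tilde A_t^\top\lambda-\lambda_0\tilde a_t. \tag{8}
$$
By the usual integration by parts, the equation $\mathcal L'(0)=0$ reads
$$
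\int(B_t^\top\lambda+\lambda_0b_t)^\top v_i\,dt=0,\qquad\int\theta_i\,H(\lambda_0,\lambda,z^\star)\,dt=0. \tag{9}
$$
On the input parameters, $\mathcal L''(0)$ is the form $\int_0^T\zeta^\top Q_t(\lambda_0,\lambda)\zeta\,dt$. Here $\zeta=(\xi,K\xi+v)$, $v=\sum w_iv_i$, $\dot\xi=\tilde A_t\xi+B_tv$ and $\xi(0)=0$. On the insertion parameters, $\mathcal L''(0)$ is diagonal with entries $2d_i$, where
$$
d_i=\lambda_0\ell_i(x^\star(t_i))+\lambda(t_i)^\top f_i(x^\star(t_i)).
$$
Each of these two blocks has at most $n$ negative eigenvalues.

*Step 3: growth.* Solutions of (7) satisfy $\frac d{dt}\lambda^\top\xi=\lambda^\top r-\lambda_0\tilde a_t^\top\xi$. For $r=0$ and $\xi\in X$, the identity $\lambda_0\phi'(0)=p^\top h'(0)$ therefore gives $\lambda(t)^\top\xi(t)\to0$. The same limit holds for compactly supported $r$, because $\xi$ then agrees for large $t$ with a homogeneous solution in $X$. Taking $\eta=0$, we obtain
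$$
\int_T^\infty\lambda^\top r\,dt=-p^\top\xi(T)+\lambda_0\int_T^\infty\tilde a_t^\top\xi\,dt\le C\|r\|_\gamma
$$
for all compactly supported $r$. Thus $e^{-\gamma t}\lambda$ is integrable. By (8) so is its derivative, and (b) follows.

*Step 4: one adjoint for all perturbations.* The solutions $(\lambda_0,\lambda)$ of (8) that satisfy (b) form a finite-dimensional vector space. Those with $\lambda_0\ge0$ and $|(\lambda_0,\lambda(0))|=1$ form a compact set. Each of the following conditions defines a closed subset of it:

- (9) holds for a given $v_i$ or $\theta_i$;
- the form in (c) is not negative definite on a given $(n+1)$-dimensional space of variations;
- $\max_id_i\ge0$ for $n+1$ given insertions.

By Steps 2 and 3, any finitely many of these sets intersect. For the second kind, use the inputs $v-K\xi$, where $(\xi,v)$ runs through a basis of the given space. Hence one pair $(\lambda_0,\lambda)$ lies in all of the sets. It satisfies (b), (c), the two equations in (a), and $H(\lambda_0,\lambda,z^\star)=0$ almost everywhere.

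Suppose that $H(\lambda_0,\lambda(t),x^\star(t),u)<0$ for some $t$ and $u\in\mathbb U(x^\star(t))$. A chart at $(x^\star(t),u)$ provides the feedback $\psi(\cdot,0)$. Inserting it at $n+1$ times close to $t$ gives $n+1$ negative values $d_i$, which is impossible. This proves (a).

It follows that $u^\star(t)$ minimizes $H$ over $\mathbb U(x^\star(t))$ for almost all $t$. By Assumption 1 there is a unique, hence measurable, KKT multiplier $\mu(t)$. Since $\upsilon$ keeps active constraints active, $\mu^\top(g_x+g_u\upsilon_\xi)=0$. Therefore
$$
A_t^\top\lambda+\lambda_0a_t=H_x+\upsilon_\xi^\top H_u=H_x+g_x^\top\mu,
$$
and (2) holds.

*Step 5: the Lipschitz case.* We also admit the insertions $f_i\equiv e$, $\ell_i\equiv M$, where $|e|=1$ and $x^\star(t_i)$ lies in the ball. Along such an insertion, as along any admissible arc, $V_\infty$ decreases by no more than the cost incurred. The perturbed total cost is thus still at least $V_\infty(x_0)$, and Steps 2–4 are unchanged. The argument that proved the inequality in (a) now gives $\lambda_0M+\lambda(t)^\top e\ge0$ for all unit vectors $e$. This is (d). ∎

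We call an adjoint with properties (a)–(d) *selected*. These properties are preserved by positive scaling and by passing to a tail.

### 3.3 Infinite-horizon transversality conditions

A *test variation on* $(\tau,\infty)$ is a function $\zeta=(\xi,v)=P(\frac d{dt})y$ with real $y\in C_c^\infty((\tau,\infty))$. It satisfies $\dot\xi=A\xi+Bv$. The next lemma is a weighted form of a standard fact.

**Lemma 4 (Frequency domain).** *Let $\mathcal Q(\zeta)=\int e^{-\sigma t}\zeta^\top Q(\lambda_0,\nu)\zeta\,dt$, where $\sigma\in\mathbb C$ and $\nu\in\mathbb C^n$. If $\sigma,\nu$ are real and $\mathcal Q\ge0$ for all test variations on some half-line, then $\Phi_\sigma(\lambda_0,\nu;\cdot)\succeq0$. If $\mathcal Q=0$ for all of them, then $\Phi_\sigma(\lambda_0,\nu;\cdot)=0$, whether or not $\sigma,\nu$ are real.*

*Proof.* A translation by $s$ multiplies $\mathcal Q$ by $e^{-\sigma s}$, so the restriction to a half-line can be dropped. Take a real $\chi\in C_c^\infty$ with $\int\chi^2=1$ and a complex vector $c$. Put $y_2=\varepsilon^{1/2}\chi(\varepsilon t)e^{i\omega t}c$, $y_1=\overline{y_2}$ and $\zeta_k=P(\frac d{dt})(e^{\sigma t/2}y_k)$. As $\varepsilon\to0$,
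$$
\int e^{-\sigma t}\zeta_1^\top Q(\lambda_0,\nu)\zeta_2\,dt\longrightarrow c^*\Phi_\sigma(\lambda_0,\nu;\omega)c .
$$
In the first case the integral equals $\mathcal Q(\operatorname{Re}\zeta_2)+\mathcal Q(\operatorname{Im}\zeta_2)\ge0$. In the second case it vanishes by polarization. ∎

The central observation is that finite index along the trajectory becomes nonnegativity in the limit.

**Lemma 5 (Limits of selected adjoints).** *Under Assumption 1, let $(\lambda_0^k,\lambda^k)$ be selected adjoints of optimal pairs $z^k$. Suppose that $\varrho_k(0)\to0$ and that $(\lambda_0^k,\lambda^k(0))$ converges. Then $(\lambda_0^k,\lambda^k)$ converges locally uniformly to a pair $(\lambda_0,\lambda)$ with*
$$
\dot\lambda=-A^\top\lambda-\lambda_0a,\qquad B^\top\lambda+\lambda_0b=0,\qquad H(\lambda_0,\lambda(t),0,u)\ge0\quad\forall u\in\mathbb U(0). \tag{10}
$$
*Moreover, there is $\tau\ge0$ such that all test variations on $(\tau,\infty)$ satisfy*
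$$
\int\zeta^\top Q(\lambda_0,\lambda(t))\zeta\,dt\ge0. \tag{11}
$$

*Proof.* The convergence and the two equations follow from (a), (6) and Gronwall's inequality. For the inequality in (10), take a chart at $(0,u)$, apply (a) to the input $\psi(x^k(t),0)$, and use $x^k(t)\to0$.

Suppose that no $\tau$ exists. Then there are $2n+1$ test variations $(\xi_i,v_i)$, with disjoint supports in some interval $(0,T)$, for which the integral in (11) takes values $\delta_i<0$. For $c\in\mathbb R^{2n+1}$ put $v_c=\sum c_iv_i$. Let $\xi_c^k$ solve $\dot\xi=A_t^k\xi+B_t^kv_c$ with $\xi(0)=0$, and put $\zeta_c^k=(\xi_c^k,v_c)$.

On $[0,T]$, the functions $\xi_c^k$ converge uniformly to $\sum c_i\xi_i$, and $Q_t^k$ converges to $Q$ boundedly and in measure. Hence
$$
\int_0^T(\zeta_c^k)^\top Q_t^k(\lambda_0^k,\lambda^k)\zeta_c^k\,dt\longrightarrow\sum\delta_ic_i^2 .
$$
For large $k$ the left side is therefore negative definite in $c$. The condition $\xi_c^k(T)=0$ defines a subspace of dimension at least $n+1$. On it the functions $\zeta_c^k$, extended by zero, are variations. This contradicts (c). ∎

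**Lemma 6 (Normality and boundedness).** *Under Assumptions 1 and 2 there are $\delta,M>0$ such that every selected adjoint satisfies $|\lambda(t)|\le M\lambda_0$ whenever $\varrho(t)\le\delta$.*

*Proof.* In the Lipschitz case this follows from (d) and $|x^\star(t)|\le C\varrho(t)$.

Now let the dynamics be second-order stabilizable. Suppose that there are selected adjoints and times with $\varrho_k(t_k)\le1/k$ and $|\lambda^k(t_k)|>k\lambda_0^k$. By (b) we can choose $s_k\ge t_k$ at which $e^{-\gamma t}|\lambda^k(t)|$ is at least half its supremum over $[t_k,\infty)$. Then $|\lambda^k(s_k)|\ge|\lambda^k(t_k)|/2$.

Shift time by $s_k$, divide the adjoint by $|\lambda^k(s_k)|$, and apply Lemma 5 to a subsequence. The limit has $\lambda_0=0$, $|\lambda(0)|=1$ and $|\lambda(t)|\le2e^{\gamma t}$. By (10) it takes values in $N$. By the choice of $\gamma$, it takes values in the spectral subspace $N_+\subseteq N$ for the eigenvalues with nonnegative real part.

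Let $\mathcal C$ be the set of $\nu\in N_+$ for which $(0,e^{-A^\top t}\nu)$ satisfies (10) on $[0,\infty)$ and (11) with $\tau=0$. This is a closed convex cone, invariant under $e^{-A^\top t}$ for $t\ge0$. It contains $\lambda(\tau)\ne0$.

If $\mathcal C$ contains a real eigenvector of $A^\top$, then (10) and Lemma 4 contradict the first part of Definition 1. Such an eigenvector exists if $\mathcal C$ is pointed. Indeed, for large $s$ the matrix
$$
(sI+A^\top)^{-1}=\int_0^\infty e^{-st}e^{-A^\top t}dt
$$
maps $\mathcal C\setminus\{0\}$ into itself, so Brouwer's theorem applies on a compact convex base of $\mathcal C$.

In the remaining case, $\mathcal C\cap(-\mathcal C)$ is a nonzero $A^\top$-invariant subspace without real eigenvectors. It contains the real and imaginary parts of an eigenvector $\nu$ with a nonreal eigenvalue $\sigma$. On this subspace the inequalities in (10) and (11) are equalities. By linearity and Lemma 4, $\nu^\top f(0,\cdot)=0$ on $\mathbb U(0)$ and $\Phi_\sigma(0,\nu;\cdot)=0$. This contradicts the second part of Definition 1. ∎

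**Theorem 7 ((sDI) ⇒ second-order transversality).** *Let Assumptions 1 and 2 hold. Let $z^\star$ be an optimal pair that satisfies (sDI), or merely $\varrho(t)\to0$. Then $\Lambda_+\ne\emptyset$, and $z^\star$ has a bounded normal adjoint with*
$$
\lim_{t\to\infty}\operatorname{dist}\big(\lambda(t),\ \Lambda_++N_{\rm osc}\big)=0 .
$$
*In particular, $\lambda(t)$ converges to the set $\Lambda_+$ if no uncontrollable eigenvalue is imaginary and nonzero.*

*Proof.* By (4) and Proposition 3 there is a selected adjoint. Lemma 6 shows that it is bounded. It also shows that $\lambda_0>0$, since otherwise $\lambda$ would vanish identically. Normalize $\lambda_0=1$.

Let $t_k\to\infty$ and $\lambda(t_k)\to p$. By (6) and Gronwall's inequality, the shifts $\lambda(t_k+\cdot)$ converge locally uniformly on $\mathbb R$ to a bounded solution $\lambda_\infty$ of the two equations in (10). Lemma 5 applies to its restriction to $[0,\infty)$.

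The derivative $\dot\lambda_\infty$ is bounded on $\mathbb R$ and solves $\dot\nu=-A^\top\nu$, $B^\top\nu=0$. It is therefore a sum of terms $e^{-i\omega t}\nu_\omega$, where $\nu_\omega$ is an eigenvector of $A^\top|_N$ for the eigenvalue $i\omega$. There is no constant term, because $\lambda_\infty$ is bounded. Hence $\lambda_\infty$ is the sum of a constant $\bar p$ and a trigonometric polynomial with mean zero and values in $N_{\rm osc}$.

Averaging (10) over time gives the first two conditions in (3) for $\bar p$. Averaging (11) over the forward translates of a fixed test variation gives $\int\zeta^\top Q(1,\bar p)\zeta\,dt\ge0$. By Lemma 4, $\bar p\in\Lambda_+$. Thus every accumulation point $p=\lambda_\infty(0)$ lies in $\Lambda_++N_{\rm osc}$. ∎

If $(A,B)$ is stabilizable, then $\Lambda_+$ is a single point and $N_{\rm osc}=\{0\}$, so we recover the transversality condition of [FK]. The theorem also covers Halkin's example $\dot x=(1-x)u=-\ell$, $u\in[0,1]$, $x_0<1$, which is not strictly dissipative. Its optimal pair with $u^\star\equiv1$ tends to $(1,1)$, where $A=-1$ and $\Lambda_+=\{1\}$.

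The next three examples delimit Theorem 7. All are strictly dissipative with $S=0$.

**Example 2 (The adjoint need not have a limit).** For $x,v\in\mathbb C$ and $u\in\mathbb R$ consider
$$
\dot x=(1+i)ux+v^2,\qquad\ell=|x|^2+u^2+2|v|^2,\qquad u^2\le1,\quad|v|^2\le1 .
$$
The dynamics are second-order stabilizable, $N_{\rm osc}=\{0\}$ and $\Lambda_+=\{|\lambda|\le2\}$. With $r=|x|$ we have $\ell+2\dot r\ge(u+r)^2$, and finite cost forces $r\to0$. So $u=-r$, $v=0$ is optimal for $0<r_0<1$. Along this solution $r=r_0/(1+r_0t)$ and $\arg x=\log r+\text{const}$. The solutions of the adjoint equation are $2\lambda_0x/|x|+cx/|x|^2$ with $c\in\mathbb C$. The only bounded normal one is $2x/|x|$, which circles the boundary of $\Lambda_+$ forever.

**Example 3 (The term $N_{\rm osc}$ is needed).** Let $\dot x=(x_2,\,-x_1+u)$, $u\in[0,1]$ and $\ell=u+|x|^2$. The origin can be reached in finite time (Brammer, 1972), and optimal pairs exist by convexity. The constraint $u\ge0$ is active at $0$. The dynamics are second-order stabilizable, $\Lambda_+=\{0\}$ and $N_{\rm osc}=\mathbb R^2$.

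Let $x_0\ne0$ and suppose that a normal adjoint tends to $0$. Since $u^\star=0$ wherever $\lambda_2>-1$, there is a least time $t_1$ after which $u^\star=0$. Finite cost gives $x^\star=0$ on $[t_1,\infty)$. Hence $t_1>0$ and $\lambda_2(t_1)\le-1$. But $|\lambda|$ is constant after $t_1$, a contradiction.

Here $(f_x,f_u)$ is controllable and the steady-state multipliers are unique. Thus [FK, Theorem 9] does not hold as stated when constraints are active at the steady state.

**Example 4 (Assumption 2 cannot be omitted).** Let $\dot x=(u,\,x_1^2+u^2)$, $|u|\le1$, $\ell=|z|^2$ and $x_0=(s,-s^2)$ with $0<s<1$. Since $\frac d{dt}(x_2+x_1^2)=(x_1+u)^2$, only $u=-x_1$ has finite cost. For a normal adjoint, $H_u=0$ would give $H=x_2^2\ne0$, contrary to (2).

We now ask which points of $\Lambda_+$ occur as limits. At an interior steady state, let $\Lambda_{++}$ consist of those $\lambda\in\Lambda_+$ for which

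- $H(1,\lambda,0,u)>0$ for all $u\in\mathbb U(0)\setminus\{0\}$, and $H_{uu}(1,\lambda,0)\succ0$;
- $\zeta^*Q(1,\lambda)\zeta>0$ for all complex $\zeta=(\xi,v)\ne0$ with $i\omega\xi=A\xi+Bv$ for some $\omega\in\mathbb R$.

We use the strict Kalman–Yakubovich–Popov lemma in the form that needs no controllability (Balakrishnan and Vandenberghe, 2003). It states that $H_{uu}\succ0$ and the second item together imply the existence of a symmetric $Y$ with
$$
Q(1,\lambda)+\begin{bmatrix}A^\top Y+YA&YB\\B^\top Y&0\end{bmatrix}\succ0. \tag{12}
$$

**Theorem 8 (Strict multipliers are attained).** *Let $0$ be interior, let $B\ne0$, and let $u$ be bounded on $\mathbb Z$. Suppose that (sDI) holds along all admissible pairs, with $S$ continuous at $0$. Then for each $\bar\lambda\in\Lambda_{++}$ there are arbitrarily small $x_0\ne0$ that have an optimal pair, with no active constraints, and a normal adjoint converging exponentially to $\bar\lambda$.*

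*If, moreover, $f=\sum u_jf_j(x)$, $B$ is injective and $\Lambda_{++}\ne\emptyset$, then $\Lambda_{++}$ is dense in $\Lambda_+$.*

*Proof.* Take $Y$ from (12), and put $\varphi(x)=\bar\lambda^\top x+\frac12x^\top Yx$ and $\tilde\ell=\ell+\nabla\varphi^\top f$. At $0$, the function $\tilde\ell$ and its gradient vanish, and its Hessian is the matrix in (12). Also $\tilde\ell(0,u)>0$ on $\mathbb U(0)\setminus\{0\}$. Hence, for small $r>0$, the origin is the unique minimizer of $\tilde\ell$ on the compact set $\mathbb Z_r=\{z\in\mathbb Z:|x|\le r\}$.

Let $\tilde H=\tilde\ell+\pi^\top f$. Eliminating $u$ from $\tilde H_u=0$ gives a $C^1$ system $\dot x=f$, $\dot\pi=-\tilde H_x$ near the equilibrium $(0,0)$. Its linearization leaves $N^\perp\times\mathbb R^n$ and $\{0\}\times N$ invariant. The induced system on their quotient is the Hamiltonian system of a controllable linear-quadratic problem on $N^\perp\ne\{0\}$ with positive definite cost. It has decaying solutions for every initial state. Stable subspaces map onto stable subspaces of quotients, so the stable subspace of the linearization contains vectors with $x\ne0$.

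The stable manifold theorem now provides uniformly small, exponentially decaying solutions $(z^\star,\pi)$ with $x^\star(0)=x_0\ne0$. For such a solution, $z^\star(t)$ is a critical point of
$$
z\mapsto\tilde\ell(z)+\pi(t)^\top f(z)+\dot\pi(t)^\top x. \tag{13}
$$
This function is a $C^2$-small perturbation of $\tilde\ell$. It is therefore strictly convex on a fixed ball around $0$, and its minimum over $\mathbb Z_r$ is attained in that ball. So $z^\star(t)$ minimizes (13) on $\mathbb Z_r$.

Let $z$ be admissible from $x_0$ with $J(z)\le J(z^\star)$. Then $\int_0^\infty\alpha(|z|)<\infty$. Since inputs are bounded, each crossing of a given spherical shell around $0$ contributes at least a fixed positive amount to this integral. Hence $x(t)\to0$, and
$$
\int_0^\infty\alpha(|z|)\,dt\le J(z^\star)+S(x_0)-S(0).
$$
If $(z^\star,\pi)$ is small enough, the right side is too small for a crossing of $\{r/2\le|x|\le r\}$. So $z$ stays in $\mathbb Z_r$. Along both $z$ and $z^\star$, the integral of (13) equals $J-\varphi(x_0)-\pi(0)^\top x_0$. Thus $J(z)\ge J(z^\star)$, and $z^\star$ is optimal.

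The function $\lambda=\pi+\nabla\varphi(x^\star)$ satisfies (2) with $\lambda_0=1$ and $\mu=0$. Indeed, $H=\tilde H$ is conserved and tends to zero, and the minimum condition follows from (13). Clearly $\lambda\to\bar\lambda$ exponentially.

For the last claim, consider a proper convex combination of a point of $\Lambda_+$ and a point of $\Lambda_{++}$. It satisfies the first item in the definition of $\Lambda_{++}$. It satisfies the second for $\omega\ne0$, because $A=0$ and so $\zeta$ lies in the range of $P(i\omega)$. For $\omega=0$ we have $v=0$, and $\zeta^*Q\zeta=\xi^*\ell_{xx}\xi$ does not depend on $\lambda$. Hence the combination lies in $\Lambda_{++}$. ∎

**Example 5 (Sharpness for the Brockett integrator).** In Example 1, Theorem 8 applies with $S=0$ and $\Lambda_{++}=\{(0,0,p):|p|<2\}$. Along the resulting pairs the normal adjoint is unique. Indeed, the difference $\nu$ of two such adjoints has constant $\nu_3$ and satisfies $(\nu_1,\nu_2)=\nu_3(x_2,-x_1)$. Comparing the derivative of this relation with the adjoint equation gives $\nu_3u^\star=0$, so $\nu=0$. Therefore no proper closed subset of $\Lambda_+$ can replace $\Lambda_+$ in Theorem 7.

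### 3.4 Equivalence of dissipativity, stability and transversality

Define the dual error $e_d=\operatorname{dist}(\lambda,\Lambda_+)+|\dot\lambda|$. We add two statements to those of Section 3.1.

- **(iii)** The optimal pairs from $\mathbb X_0$ have uniformly bounded normal adjoints with $[e_d]_t\le\beta(|x_0|,t)$ for some $\beta\in\mathcal{KL}$.
- **(iii$_q$)** They have uniformly bounded normal adjoints with $\|e_d\|_{L^q(t,\infty)}\le C|x_0|e^{-\rho t}$ for some $\rho>0$.

Under (iii$_q$), each of these adjoints converges exponentially to one point of $\Lambda_+$, which may depend on the pair.

**Assumption 4 (Nondegeneracy).**

(a) If $z\in\mathbb K$, $\lambda\in\Lambda_+$ and $\mu\ge0$ satisfy $H(1,\lambda,z)=0$, $H_z+g_z^\top\mu=0$ and $\mu^\top g=0$, then $z=0$.

(b) The steady state is interior, and $\det Q(1,\lambda)\ne0$ for all $\lambda\in\Lambda_+$.

**Theorem 9 (Equivalence without stabilizability).** *Let Assumptions 1–3 hold, and let every uncontrollable eigenvalue be zero or have negative real part. Then, for $1\le q<\infty$,*
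$$
\text{(i)}\Leftrightarrow\text{(ii)}\Rightarrow\text{(iii)},\qquad(\text{i}_q)\Leftrightarrow(\text{ii}_q)\Rightarrow(\text{iii}_q).
$$
*Under Assumption 4(a), statements (i), (ii) and (iii) are equivalent. Under Assumptions 4(a) and 4(b), so are (i$_q$), (ii$_q$) and (iii$_q$).*

*Proof.* The primal equivalences are Proposition 1. They also show that (ii$_q$) implies (ii).

*(ii) ⇒ (iii).* Take selected normal adjoints. By (5), there is a common time after which $\varrho\le\delta$ for all pairs. Lemma 6 and Gronwall's inequality give a uniform bound on the adjoints over $[0,\infty)$.

Consider any sequence of pairs and times with $\varrho_k(t_k)\to0$ and $\lambda^k(t_k)\to p$. The limit given by Lemma 5 is bounded on $[0,\infty)$. Its derivative is a bounded solution of $\dot\nu=-A^\top\nu$ in $N$. By the spectral hypothesis this derivative is constant, and by boundedness it is zero. So the limit equals $p$ identically, and Lemmas 4 and 5 give $p\in\Lambda_+$.

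It follows that $\operatorname{dist}(\lambda(t),\Lambda_+)\le\kappa(\varrho(t))$ for a common $\kappa\in\mathcal K_\infty$. By (3) and (6),
$$
|\dot\lambda|\le C\big(\operatorname{dist}(\lambda,\Lambda_+)+e_p\big). \tag{14}
$$
Hence $[e_d]_t\le C\big([e_p]_t+\kappa(\varrho(t))\big)$, and (5) yields (iii).

*(ii$_q$) ⇒ (iii$_q$).* Keep the same adjoints and fix $\bar p\in\Lambda_+$. By (6) and (8),
$$
\dot\lambda=-A_K^\top(\lambda-\bar p)+r,\qquad|r|\le Ce_p .
$$
The eigenvalues of $A_K$ are zero or stable, so $|e^{A_Kt}|\le C(1+t)^n$ for $t\ge0$. By (5), the function $y(t)=-\int_t^\infty e^{A_K^\top(s-t)}r(s)\,ds$ satisfies $|y(t)|\le C|x_0|e^{-\rho t}$. The difference $\lambda-\bar p-y$ is a bounded solution of $\dot\nu=-A_K^\top\nu$ on $[0,\infty)$, and is therefore constant. Thus $\lambda(t)=\lambda(\infty)+y(t)$, where $\lambda(\infty)\in\Lambda_+$ by the previous step. Now (14) gives (iii$_q$).

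*(iii) ⇒ (ii).* Consider values of $(z^\star,\lambda,\dot\lambda,\mu)$ that satisfy (2), along a sequence with $e_d\to0$. They are bounded, and every accumulation point satisfies the relations in Assumption 4(a). Hence $e_p\to0$ along the sequence. Consequently $e_p\le\kappa(e_d)$ almost everywhere, for a common $\kappa\in\mathcal K_\infty$ with $\kappa(s)\ge s$. This gives $[e_p]_t\le\kappa([e_d]_t)$.

*(iii$_q$) ⇒ (ii$_q$).* As just shown, small $e_d$ forces $z^\star$ to be small, and then $\mu=0$. Let $p$ be the point of $\Lambda_+$ nearest to $\lambda$. It ranges over a compact subset of $\Lambda_+$, and
$$
(-\dot\lambda,0)=H_z(1,\lambda,z^\star)=Q(1,p)z^\star+o(|z^\star|)+O(|\lambda-p|).
$$
Assumption 4(b) gives $e_p\le Ce_d$ for small $e_d$. Since $e_p$ is bounded, this holds for all values of $e_d$ after enlarging $C$. ∎

For the Brockett integrator take $\mathbb X_0=\{V_\infty\le1\}$, which is bounded and invariant. Optimal pairs exist by the standard argument for control-affine systems with costs convex in $u$. Small-time local controllability makes $V_\infty$ continuous at $0$, so (i) holds with $S=0$. On $\Lambda_+$ we have $H\ge|x|^4$, and $H=|u|^2$ at $x=0$, so Assumption 4(a) holds. The asymptotic equivalence therefore applies in full, although stabilizability and uniqueness of the multiplier both fail.

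**Example 6 (The exponents in (i$_q$) must match).** Let $\dot x=-x^3+u$, $|u|\le1$, $\ell=u^2-xu+x^4$ and $\mathbb X_0=[-1,1]$. With $S=1-x^2/2+x^4/4$ we have
$$
\ell-S'f=u^2-x^3u+x^6\ge|z|^6/8 .
$$
So finite cost forces $x\to0$. Since $\ell=u^2-\frac d{dt}(x^2/2)$, it follows that $u^\star=0$, $V_\infty=x^2/2$ and $W=x^4/4$. The linearization is controllable, the multiplier is unique, and $\det Q=-1$. All hypotheses of [FK, Theorem 13] hold and $\alpha$ is polynomial. Nevertheless $x^\star$ decays only like $t^{-1/2}$.

## 4 Discussion

### 4.1 Overview of results

Dissipativity enters the transversality condition only through $\varrho(t)\to0$. A stabilizable linearization then determines the limit of the adjoint by first-order conditions. Without it, the index bound supplies the missing information: a negative direction at the steady state could be repeated on arbitrarily many disjoint intervals, whereas at most $n$ negative directions exist. Applied to rescaled adjoints, this argument gives normality and boundedness. Applied to the bounded adjoint, it gives the frequency-domain inequality.

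Consider the controllable, interior case of [FK, Theorem 13]. Assumption 2 and the spectral hypothesis are then automatic, $\Lambda_+$ contains at most the unique multiplier, and Assumption 4(b) is their Hessian condition. Theorem 9 needs neither their $C^2$ hypotheses on $V_\infty$ and $S$ nor their decay bound on the inputs. Its formulation differs from theirs in three ways.

1. Dissipativity is required, and recovered, along infinite-horizon optimal pairs only. Inputs are estimated in measure or in $L^q$.
2. The exponents of $\alpha$ and $\bar\alpha$ agree in (i$_q$). Example 6 shows that arbitrary polynomial bounds do not suffice.
3. The dual estimates scale with $|x_0|$ and include $\dot\lambda$, and the converse uses Assumption 4(a). Our proof of that converse follows the inverse-function argument of [FK, proof of the converse from dual convergence]. That argument also uses decay of $\dot\lambda$ and presupposes that the optimal pairs stay near the steady state. If $\mathbb K$ is such a small neighborhood and the multiplier is unique, 4(a) follows from 4(b).

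### 4.2 Links to existing results

*Turnpikes and dissipativity.* Proposition 1 is an infinite-horizon variant of arguments by Grüne and Müller (2016) and Faulwasser et al. (2017), and we claim no novelty for its method. Trélat and Zuazua (2015, 2025) prove exponential turnpike estimates for the adjoint under first-order controllability and nondegeneracy conditions. Faulwasser et al. (2020) deduce an adjoint turnpike from a primal one for stabilizable linearizations; together with [FK], this is the closest predecessor of Theorem 7. Ašković et al. (2023) assume the Kalman condition and a unique multiplier. Esteve-Yagüe et al. (2022) avoid the optimality system, and note that their controllability estimates are not assured for underactuated driftless systems.

*General transversality conditions.* Cannarsa and Frankowska (2018) and Khlopin (2019) treat far more general asymptotic behavior. Their conditions involve generalized gradients of the value function or of the cost functional. Theorem 7 is restricted to trajectories that approach a steady state, but its limit set (3) is computed from the data at that state alone.

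*Frequency-domain conditions.* The inequality $\Phi_0\succeq0$ appears in Willems (1971) and in the $\pi$-test of periodic control (Bittanti et al., 1973; Bernstein and Gilbert, 1980). There it tests optimality of the steady state itself. To our knowledge, it has not been used to select the limits of adjoints of nonstationary trajectories among non-unique multipliers.

*Origins of the tools.* Index conditions are an established way of excluding abnormal minimizers and obtaining Lipschitz bounds in sub-Riemannian problems; see Agrachev and Lee (2009) and, recently, Rizzi and Rovelli (2026). Definition 1 is related to Brammer's (1972) test and to the use of quadratic terms for steering uncontrollable modes (Coron and Crépeau, 2004). In Proposition 3, Step 1 is the Lyapunov–Perron construction (Coppel, 1978), the insertions follow the Dubovitskii–Milyutin change of time, and Step 5 adapts a device of Clarke and Vinter (1987). The comparison based on (13) is of the type introduced by Leitmann and Stalford (1971).

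## 5 Conclusions

For regular constraints and bounded optimal solutions, the link between strict dissipativity and transversality does not depend on a stabilizable linearization or a unique multiplier. Second-order stabilizability or a Lipschitz value function suffices, once the steady-state multiplier is replaced by the set $\Lambda_++N_{\rm osc}$. Under the spectral and nondegeneracy conditions of Theorem 9, dissipativity, primal stability and dual stability remain equivalent. Active pure state constraints are not covered, and we do not claim that Assumption 2 is necessary.
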